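\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\imag}{Imag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ran}{ran}
\newcommand{\ii}{\mathtt{i}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}

\title{2D Eigenvalue Problem: No Deterministic Shift Strategy\\ Converges at a Uniform Linear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse iteration with suitable shifts finds an eigenpair of any Hermitian matrix, from any starting vector, to backward error $\epsilon$ in $O(\log(1/\epsilon))$ linear solves. We prove that this has no analogue for the 2D eigenvalue problem. There is an absolute constant $c$ such that every deterministic method based only on matrix-vector products and shifted solves can be left with backward error $N^{-c}$ after $N$ steps, although any 2D-eigentriplet is accepted. The hard instances are complex, well-conditioned distance to instability problems of order at most $N^c$. For a class of normalized pairs containing them, $O(1/\epsilon)$ solves suffice deterministically, and polylogarithmically many suffice with random starting vectors. The optimal exponent is not determined.
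\end{abstract}

\section{Introduction}

Let $A,C\in\mathbb{C}^{n\times n}$ be Hermitian, with $C$ indefinite. The 2D eigenvalue problem (2DEVP) of Su, Lu and Bai \cite{I} asks for a \emph{2D-eigentriplet}, that is, real numbers $\mu,\lambda$ and a vector $x$ with
\begin{equation}\label{2devp}
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1 .
\end{equation}
Every local extremum of a sorted eigencurve of $A-\mu C$ gives a solution. A principal example is the distance to instability (DTI) of a stable matrix $\Ah\in\mathbb{C}^{m\times m}$, which equals $\min_{\mu\in\mathbb{R}}\sigma_{\min}(\Ah-\ii\mu I)$ and corresponds to
\begin{equation}\label{dti}
A=\begin{bmatrix}0&\Ah\\ \Ah^H&0\end{bmatrix},\qquad
C=\begin{bmatrix}0&\ii I\\ -\ii I&0\end{bmatrix}.
\end{equation}

In \cite{II}, Lu, Su and Bai extended the Rayleigh quotient iteration (RQI) to \eqref{2devp}. Their method, the 2DRQI, solves one shifted system per step and stops when the backward error is small. It converges locally quadratically at nonsingular solutions \cite{III}, and it converged from all $10{,}000$ starting points in \cite[Example~1]{II}.

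The classical iteration has a global theory as well. The RQI converges from almost every start \cite{PK}. With Wilkinson's shift, the residual tends to zero for every Hermitian matrix and every start, at least geometrically and with an absolute ratio \cite{W,HP}. Uniformly convergent shift strategies are also known for nonnormal matrices with bounded eigenvector condition number \cite{BGS}. It is natural to ask whether some choice of shifts, safeguards or subspace acceleration gives the 2DRQI such a guarantee. One might expect so: there is only one extra parameter, and bisection on the sign of $x^HCx$ seems to take care of it.

In this paper, we show that the answer is no. Our results, all in exact arithmetic, are as follows.
\begin{enumerate}
\item For every deterministic method that uses $N$ products and shifted solves, there is a complex matrix $\Ah$ of order at most $N^c$, with $\|\Ah+I\|\le1/4$, on which the output has backward error at least $N^{-c}$ (Theorem~\ref{thm:main}). Here $c$ is an absolute constant. Both shifts may be complex, and a whole block Krylov sequence counts as one step.
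\item Exact Sturm counts do not remove this obstruction if the order is allowed to be exponential in $N$ (Proposition~\ref{prop:sturm}).
\item If $C$ is known, $C^2=I$ and $1/2\le\|A\|\le2$, then backward error $\epsilon$ is reached with $O(1/\epsilon)$ solves deterministically, and with $O(\log^2(1/\epsilon)\log(n/\epsilon))$ solves from random vectors (Theorem~\ref{thm:upper}).
\end{enumerate}
Thus randomization gives an exponential saving for the task of finding just one solution of the 2DEVP. The exponent $c$ in our proof is very large. The theorem concerns the kind of convergence guarantee that is possible, and is not a prediction for double precision computations.

It is easy to hide a \emph{particular} eigenvalue from a deterministic method. The difficulty here is to hide \emph{all} 2D-eigenvalues, including those at crossings of eigencurves, while accurate eigenvectors of $A-\mu C$ are available at every $\mu$. We arrange that each eigenvector travels to a remote part of the space before its eigencurve turns around.

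The construction borrows several ideas. The transport is a version of Thouless's pump \cite{T}. We make it linear in $\mu$ by a Floquet operator \cite{S}, using the Fourier design of pulses known from magnetic resonance \cite{PNM}. We also use the smooth projections of Coifman and Meyer \cite{CM}, which are related to Berg's technique \cite{B}, and the resisting oracle of Nemirovsky and Yudin \cite{NY}. The closest results in spirit are separations between deterministic and randomized methods for nonsmooth stationarity \cite{JKLSZ} and for the backward error of linear systems \cite{DMMM}. Their oracles supply gradients or products. We know of no earlier lower bound of this kind for the 2DEVP.

Section~\ref{sec:model} defines the class of methods and states the lower bound. Sections~\ref{sec:pencil} and~\ref{sec:cuts} construct a model pencil and its almost invariant subspaces. Section~\ref{sec:dti} transfers them to the DTI and completes the proof. The upper bounds are in Section~\ref{sec:upper}, and open questions are in Section~\ref{sec:end}.

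\section{Shifted-solve methods}\label{sec:model}

For real $\mu,\lambda$ and a unit vector $x$, the backward error $\eta$ is the infimum of the relative sizes of Hermitian perturbations of $A$ and $C$ that make $(\mu,\lambda,x)$ exact. By \cite[Theorem~4.2]{II}, $\eta_1\le\eta\le\sqrt2\,\eta_1$, where
\begin{equation}\label{eta}
\eta_1=\max\left\{\frac{|x^HAx-\lambda|}{\|A\|},\ \frac{|x^HCx|}{\|C\|},\ \frac{\|(A-\mu C-\lambda I)x\|}{\|A\|+|\mu|\,\|C\|}\right\}.
\end{equation}

\begin{definition}\label{def:method}
Let $(A,C)$ be as in \eqref{dti}. A \emph{query} names one of the matrices
\[
T=A-\mu C\quad(\mu\in\mathbb{C}),\qquad T=\diag(\Ah,\Ah),\qquad T=\diag(\Ah^H,\Ah^H),
\]
together with a block $X$ of vectors in $\mathbb{C}^{2m}$. Its \emph{answer} is the entire sequence $TX,T^2X,\dots$.

An \emph{$N$-query method} is given $m$, makes at most $N$ queries with at most $N$ columns each, and returns real numbers $\mu,\lambda$ and a unit vector $x$. Each query and the output are arbitrary functions of the preceding answers.
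\end{definition}

The definition is generous in the following respects.
\begin{enumerate}
\item An answer determines $T$ on the smallest invariant subspace containing $X$. It therefore gives $(T-\lambda I)^{-1}X$ for every complex $\lambda$ outside the spectrum, and the limit of any Krylov or rational Krylov eigensolver for $T$ started from $X$. In particular, one query yields an exact eigenpair of $T$.
\item One step of the 2DRQI is one query, with $T=A-\mu_kC$ and $X=[x_k,Cx_k]$. Indeed, since $T$ is Hermitian, the nonsingular bordered system of \cite{II} decouples along this invariant subspace. Products with $C$ are free.
\item Safeguards, restarts and projections onto all earlier vectors are allowed. A step of the subspace method \cite{KMMM} is covered if its singular vector is computed by a Krylov method from a deterministic start. Computations that read the whole matrix, such as a dense Hamiltonian eigenvalue test, are not covered.
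\end{enumerate}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that for every $N\ge2$ there is an order $m\le N^c$ with the following property. For every $N$-query method there is a stable matrix $\Ah\in\mathbb{C}^{m\times m}$ with $\|\Ah+I\|\le1/4$ on which the output of the method has backward error $\eta\ge N^{-c}$.
\end{theorem}

Consequently, no such method is guaranteed to reach backward error $\epsilon$ in a number of steps that is polynomial in $\log(n/\epsilon)$. The proof occupies the next three sections.

\section{A pencil with hidden critical points}\label{sec:pencil}

An $N$-query method is also an $N'$-query method for $N'\ge N$. We may therefore assume that $N$ is sufficiently large. All constants in $O(\cdot)$ are absolute, and operators are measured in the operator norm. A quantity is \emph{moderate} if it is bounded by a fixed power of $N$. Put
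\[
J=7N+2,\qquad L=4JN+1 .
\]
The two coordinates of $\mathbb{C}^L\oplus\mathbb{C}^L$ with index $s$ form \emph{site} $s$. A matrix is \emph{nearest-neighbor} if it couples only equal or consecutive sites.

\subsection{The pump}

Fix a smooth function $\varphi:[0,1]\to[0,\pi/2]$ that equals $0$ near $0$ and $\pi/2$ near $1$. We use two kinds of paths between diagonal $L\times L$ matrices with entries $0$ and $1$.
\begin{itemize}
\item A \emph{fill} raises the $(L,L)$ entry from $0$ to $1$ along $\sin^2\varphi$.
\item A \emph{swap} turns a block $\diag(0,1)$ in consecutive positions into $\diag(1,0)$ along the projectors $vv^T$, where $v=(\sin\varphi,\cos\varphi)^T$.
\end{itemize}
Starting from the zero matrix, fill and swap the new $1$ to position $1$. Then fill and swap the new $1$ to position $2$, and so on. After $L(L+1)/2$ moves we reach $I$. Perform these moves on equal subintervals of $[-2,-1]$. Extend the path to a smooth even function $\Pi(\nu)$, with $\Pi=0$ for $|\nu|\ge2$ and $\Pi=I$ for $|\nu|\le1$. Define
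\[
F(\nu)=(3\nu+7)\,\Pi(\nu),\qquad
\F(\nu)=\begin{bmatrix}0&F(\nu)\\F(\nu)&0\end{bmatrix},\qquad
\Gamma=\sup_\nu\|F'(\nu)\|\ge3 .
\]
The derivatives of $F$ of any fixed order have moderate norm. At each $\nu$, there is at most one pair of distinct sites coupled by $\F(\nu)$ or by any of its derivatives, and this pair is consecutive.

The next lemma says that the eigencurves of $\frac12\nu^2I+\F(\nu)$ can turn around only at site $L$.

\begin{lemma}\label{lem:pump}
If $z$ is a unit vector that vanishes at site $L$, and $\nu,\theta\in\mathbb{R}$, then
\[
|\nu+z^H\F'(\nu)z|+4\Gamma\,\|(\F(\nu)-\theta I)z\|\ge1 .
\]
\end{lemma}

\begin{proof}
Put $\rho=\|(\F(\nu)-\theta I)z\|$. The claim is clear if $|\nu|\ge2$ or $\rho\ge1/2$, so assume neither. During a fill, we may replace the $(L,L)$ entries of $\Pi$ and $\Pi'$ by zero without changing $\F z$ or $\F'z$. Hence we may assume that $\Pi$ is an orthogonal projector, that
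\[
\Pi\,\Pi'\,\Pi=0,\qquad (I-\Pi)\Pi'(I-\Pi)=0,
\]
and that $\Pi=I$ if $|\nu|<1$.

The eigenvalues of $\F$ then lie in $\{0,\pm(3\nu+7)\}$, and these numbers are at least $1$ apart. If $w$ is a unit eigenvector for $\pm(3\nu+7)$, then $w^H\F'w=\pm3$. If $w$ is one for $0$, then $w^H\F'w=0$ and $|\nu|\ge1$. In every case $|\nu+w^H\F'w|\ge1$.

Let $w$ be the normalized projection of $z$ onto the eigenspace of an eigenvalue nearest to $\theta$. The sine of the angle between $z$ and $w$ is at most $2\rho$. Thus $|z^H\F'z-w^H\F'w|\le4\Gamma\rho$.
\end{proof}

\subsection{Linearization}

The family $\F$ is not linear in $\nu$. We now reproduce it, periodically in the eigenvalue, by a linear pencil. Write
\[
F(\nu)=\int_{\mathbb{R}}\Phi(\xi)e^{-\ii\nu\xi}\,d\xi .
\]
Then $\Phi$ is tridiagonal, $\Phi(\xi)^H=\Phi(-\xi)$, and $\Phi,\Phi'=O(1)$. Integration by parts gives a moderate integer $\Omega\ge N^2$ such that
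\begin{equation}\label{decay}
\|\Phi(\xi)\|\le\tfrac12\Omega(1+|\xi|)^{-24},\qquad\text{hence}\qquad
\int_{\mathbb{R}}(1+|\xi|)^{22}\|\Phi(\xi)\|\,d\xi\le\Omega .
\end{equation}
In particular $\Gamma\le\Omega$. Set
\begin{equation}\label{param}
\delta=\Omega^{-2},\qquad \omega=\Omega^{40},\qquad \kappa=\omega\Omega,\qquad
\ell=\kappa^2/\delta,\qquad \nu_1=\kappa\omega\ell/\delta .
\end{equation}

We work with $2\pi$-periodic square integrable functions of $t$ with values in $\mathbb{C}^L\oplus\mathbb{C}^L$, using the measure $dt/2\pi$. Matrix functions act by multiplication. Let $D=-\ii\,d/dt$ and
\[
\Theta(t)=\Omega\sin t\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad
B_0(t)=\begin{bmatrix}0&b(t)\\b(-t)&0\end{bmatrix},\qquad
b(t)=\pi\Omega\,|\cos t|\,\Phi(\Omega\sin t).
\]
The function $B_0$ is Hermitian and nearest-neighbor. It has norm $O(\Omega)$ and Lipschitz constant $O(\Omega^2)$.

We recall Jackson's theorem: convolution with a suitable positive kernel of degree $d$ approximates a function with Lipschitz constant $a$ uniformly to within $O(a/d)$. This operation commutes with differentiation, does not increase norms, and preserves symmetry and zero patterns. It gives a Hermitian nearest-neighbor trigonometric polynomial $B$ of moderate degree with $\|B-B_0\|\le\delta$. The model pencil is $M-\nu K$, where
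\[
M=\omega D+B,\qquad K=\omega\Theta',\qquad \|K\|=\kappa .
\]

For $\nu\in\mathbb{C}$, put $W_\nu=e^{\ii\nu\Theta}$ and $B_\nu=W_\nu^{-1}B_0W_\nu$. Then
\begin{equation}\label{gauge}
W_\nu^{-1}(\omega D-\nu K)W_\nu=\omega D .
\end{equation}
The upper right block of $B_\nu(t)$ is $e^{-\ii\nu\Omega\sin t}b(t)$. The lower left block is the same function at $-t$. The substitution $\xi=\Omega\sin t$ shows that the mean of $B_\nu$ over $t$ is
\begin{equation}\label{mean}
\overline{B}_\nu=\begin{bmatrix}0&F_\Omega(\nu)\\F_\Omega(\nu)&0\end{bmatrix},\qquad
F_\Omega(\nu)=\int_{-\Omega}^{\Omega}\Phi(\xi)e^{-\ii\nu\xi}\,d\xi .
\end{equation}
For real $\nu$, both $\|F_\Omega-F\|$ and $\|F_\Omega'-F'\|$ are at most $\Omega^{-20}$, by \eqref{decay}.

\begin{proposition}\label{prop:nocrit}
Let $y$ be a trigonometric polynomial of unit norm that vanishes at site $L$. For all $\nu,\theta\in\mathbb{R}$,
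\[
|\nu-\langle y,Ky\rangle|+6\Omega\,\|(M-\nu K-\theta I)y\|\ge\tfrac12 .
\]
\end{proposition}

\begin{proof}
Put $h=\omega D+B_0-\nu K-\theta I$ and $\rho=\|hy\|$. Since $\|B-B_0\|\le\Omega^{-2}$, it suffices to show that $|\nu-\langle y,Ky\rangle|+6\Omega\rho\ge3/4$. We may assume $\rho\le1$.

Let $z=W_\nu^{-1}y$, which is a unit vector vanishing at site $L$. We have
\[
\ii[h,\Theta]=K+\ii[B_0,\Theta],\qquad
\partial_\nu B_\nu=W_\nu^{-1}\,\ii[B_0,\Theta]\,W_\nu .
\]
Since $h$ is symmetric and $\|\Theta\|=\Omega$, it follows that
\begin{equation}\label{virial}
|\langle y,Ky\rangle+\langle z,(\partial_\nu B_\nu)z\rangle|\le2\Omega\rho .
\end{equation}

By \eqref{gauge}, $\|(\omega D+B_\nu-\theta I)z\|=\rho$, so $(\omega D-\theta I)z=O(\Omega)$. Let $k$ be an integer nearest to $\theta/\omega$, and let $z_0$ be the $k$th Fourier coefficient of $z$. Then $z=e^{\ii kt}z_0+O(\Omega/\omega)$. Take the $k$th coefficient of the residual, and use \eqref{mean} and $\partial_\nu B_\nu=O(\Omega^2)$. This gives
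\begin{align*}
\|(\F(\nu)-(\theta-\omega k)I)z_0\|&\le\rho+O(\Omega^{-20}),\\
\langle z,(\partial_\nu B_\nu)z\rangle&=z_0^H\F'(\nu)z_0+O(\Omega^{-20}).
\end{align*}
Both relations remain true after $z_0$ is normalized. Lemma~\ref{lem:pump} and \eqref{virial} now yield
\[
|\nu-\langle y,Ky\rangle|+6\Omega\rho\ge1-O(\Omega^{-19}). \qedhere
\]
\end{proof}

\section{Almost invariant subspaces}\label{sec:cuts}

By Proposition~\ref{prop:nocrit}, a finite section of the model can have critical points only at its boundary. In this section, we construct the subspaces that keep a query from reaching the boundary. We begin by averaging out $B_0$, for complex as well as real $\nu$.

\begin{lemma}\label{lem:average}
There is a moderate integer $d\ge\deg B$ with the following property. For each $\nu\in\mathbb{C}$ with $|\nu|\le\nu_1$, there are
\begin{itemize}
\item a constant nearest-neighbor matrix $\F_1$ that couples at most one pair of distinct sites, and
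\item a nearest-neighbor trigonometric polynomial $S$ of degree at most $d$,
\end{itemize}
such that, with $\widetilde B=W_\nu\F_1W_\nu^{-1}$,
\begin{equation}\label{homological}
[\omega D-\nu K,S]+B_0-\widetilde B=O(\delta),\qquad S=O(\Omega^{-21}),\qquad \widetilde B=O(\Omega^{19}).
\end{equation}
\end{lemma}

\begin{proof}
The commutator equals $-\ii\omega S'-\nu[K,S]$. By Jackson's theorem, it suffices to satisfy \eqref{homological} with a periodic nearest-neighbor function $S$ whose derivative has a moderate Lipschitz constant, uniformly in $\nu$. Both functions constructed below have this regularity. Write $\nu=\alpha+\ii\gamma$.

\smallskip\noindent\emph{Case I: $|\gamma|\Omega\le9\log\Omega$.}
Conjugation by $W_\nu^{\pm1}$ multiplies the two off-diagonal blocks by scalars of modulus at most $\Omega^9$. Put
\[
\F_1=\sum_{l<22}\frac{(\ii\gamma)^l}{l!}\F^{(l)}(\alpha).
\]
Its off-diagonal blocks equal $\int_{\mathbb{R}}\Phi(\xi)e^{-\ii\alpha\xi}q(\gamma\xi)\,d\xi$, where $q$ is the Taylor polynomial of degree $21$ of the exponential. Both $|e^{\gamma\xi}-q(\gamma\xi)|$ for $|\xi|\le\Omega$ and $|q(\gamma\xi)|$ for $|\xi|>\Omega$ are
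\[
O\big(\Omega^9(|\xi|\,\Omega^{-1}\log\Omega)^{22}\big).
\]
Hence \eqref{decay} and \eqref{mean} give $\overline{B}_\nu-\F_1=O(\Omega^{-11})$. Define the periodic function
\[
S(t)=-\frac{\ii}{\omega}\,W_\nu(t)\left(\int_0^t(B_\nu(t')-\overline{B}_\nu)\,dt'\right)W_\nu(t)^{-1}.
\]
By \eqref{gauge},
\[
[\omega D-\nu K,S]+B_0=W_\nu\overline{B}_\nu W_\nu^{-1}=\widetilde B+O(\Omega^{-2}).
\]
The bounds on $S$ and $\widetilde B$ follow from $B_\nu=O(\Omega^{10})$.

\smallskip\noindent\emph{Case II: $|\gamma|\Omega>9\log\Omega$.}
Take $\F_1=0$ and
\[
S(t)=\frac1\omega\begin{bmatrix}0&u(t)\\-u(-t)&0\end{bmatrix}.
\]
The two nonzero blocks of $[\omega D-\nu K,S]+B_0$ are the values at $t$ and $-t$ of
\begin{equation}\label{ode}
-\ii u'(t)-\nu\Omega\cos t\;u(t)+b(t).
\end{equation}
Let $g(t)=\sign(\gamma)\sin t$, and choose $t_0$ with $g(t_0)=-1$. On $|t-t_0|\le\pi$, expression \eqref{ode} vanishes for
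\[
u_0(t)=-\ii\int_{t_0}^te^{\ii\nu\Omega(\sin t-\sin t')}\,b(t')\,dt'.
\]
The kernel has modulus $e^{-|\gamma|\Omega(g(t)-g(t'))}\le1$, so $u_0=O(\Omega)$.

Suppose that $g(t)\ge2/3$. The kernel is at most $\Omega^{-3}$ where $g(t')\le1/3$. Elsewhere $b(t')=O(\Omega^{-22})$, by \eqref{decay}. Thus $u_0(t)=O(\delta)$. Let $\chi$ be a fixed smooth cutoff that equals $1$ where $g\le2/3$ and vanishes near $t_0\pm\pi$. Then $u=\chi u_0$ extends periodically, and \eqref{ode} equals $-\ii\chi'u_0+(1-\chi)b=O(\delta)$.
\end{proof}

Let $\E(k,s)$ be the space of trigonometric polynomials of degree at most $k$ supported on the sites $1,\dots,s$. Define
\[
R=Nd+10\nu_1\Omega,\qquad \E_j=\E(4jR,4jN)\quad(0\le j\le J).
\]
These spaces have moderate dimension, and their elements vanish at site $L$. Moreover, $\E_0=\{0\}$ and $\dim\E_{j+1}\ge\dim\E_j+2N$. The operators $M$, $K$ and $K^2$ map $\E_j$ into $\E_{j+1}$.

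We say that an orthogonal projector $P$ has \emph{level} $j$ if $\E_j\subset\ran P\subset\E_{j+1}$. We write $P^\perp=I-P$.

\begin{proposition}\label{prop:small}
For $\nu\in\mathbb{C}$ with $|\nu|\le\nu_1$ and $1\le j\le J-2$, there is a projector $P$ of level $j$ with $P^\perp(M-\nu K)P=O(\delta)$.
\end{proposition}

\begin{proof}
Put $h=M-\nu K$ and $W=W_\nu$. By \eqref{homological} and \eqref{gauge},
\[
h(I+S)=(I+S)\,W(\omega D+\F_1)W^{-1}+O(\delta),
\]
because $B_0S$, $S\widetilde B$ and $B-B_0$ are all $O(\delta)$. Let $k=(4j+2)R$. Choose $s\in\{(4j+1)N,\,(4j+1)N+1\}$ so that $\F_1$ does not couple sites $s$ and $s+1$. Then $\E(k,s)$ is invariant under $\omega D+\F_1$. Therefore, for every unit vector $v$ in
\[
\V=(I+S)\,W\,\E(k,s),
\]
we have
\begin{equation}\label{almost}
hv=v'+O(\delta)\quad\text{for some }v'\in\V .
\end{equation}

We next locate $\V$. Put $a=\nu_1\Omega\ge N$. The operators $W^{\pm1}$ have norm at most $e^a$. Since $R\ge10a$, they differ from their Taylor polynomials of degree $R$ in $\Theta$ by at most $e^aa^R/R!\le e^{-9a}$. These polynomials preserve sites and change frequencies by at most $R$. This has two consequences.
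\begin{itemize}
\item A unit vector of $W\E(k,s)$ is within $e^{-8a}$ of $\E(k+R,s)$. Hence a unit vector of $\V$ is within $O(2^{-N})$ of $\E_{j+1}$.
\item Let $y\in\E_j$ be a unit vector. Then $(I+S)^{-1}y$ is within $2^{-N}$ of $y'=\sum_{l\le N}(-S)^ly$, which lies in $\E(k-R,s)$. The vector $W^{-1}y'$ is within $2e^{-9a}$ of $\E(k,s)$. Hence $y$ is within $O(2^{-N})$ of $\V$.
\end{itemize}
Let $P_\V$, $P_1$ and $P_2$ be the orthogonal projectors onto $\V$, $\E_j$ and $\E_{j+1}\ominus\E_j$. The two statements imply
\[
P_\V=P_1+P_2P_\V P_2+O(2^{-N}).
\]
Round the eigenvalues of $P_1+P_2P_\V P_2$ to $0$ or $1$. This gives a projector $P$ of level $j$ with $P-P_\V=O(2^{-N})$.

Finally, let $P_3$ be the orthogonal projector onto $\E_{j+2}$. It commutes with $P$, and $P_3h$ has moderate norm. In \eqref{almost}, $\|v'\|\le2\|P_3v'\|$ is therefore moderate, so $P^\perp v'=O(\delta)$. Consequently $P^\perp P_3hP_\V=O(\delta)$, and
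\[
P^\perp hP=P^\perp P_3hP=P^\perp P_3hP_\V+O(2^{-N}\|P_3h\|)=O(\delta). \qedhere
\]
\end{proof}

For $|\nu|>\nu_1$ we use a projector that almost commutes with $K$.

\begin{proposition}\label{prop:large}
For $1\le j<J$, there is a projector $P$ of level $j$ with $[P,K]=O(\delta/\kappa)$ and $[P,M]=O(\omega\ell)$.
\end{proposition}

\begin{proof}
We act on Fourier coefficients. Let $\mathcal{R}$ be the reflection $k\mapsto1-k$. Let $\vartheta_k$ be $\frac\pi4\big(1+(k-\frac12)/\ell\big)$ clipped to $[0,\pi/2]$, and let $\mathcal{C}=\diag(\cos\vartheta_k)$. Since $\mathcal{C}^2+\mathcal{R}\mathcal{C}^2\mathcal{R}=I$, the operator
\[
p=\mathcal{C}(I+\mathcal{R})\mathcal{C}
\]
is an orthogonal projector \cite{CM}. It is the identity on the frequencies $k\le-\ell$ and zero on $k>\ell$. Hence $[p,D]=O(\ell)$. Multiplication by $\cos t$ is the mean of the two unit translations. It commutes with $\mathcal{R}$, and $[\mathcal{C},\cos t]=O(1/\ell)$. Thus $[p,\cos t]=O(1/\ell)$.

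Let $p_\pm$ be the translates of $p$ by $\pm(4j+2)R$. Let $P$ be the product of the projector $p_+-p_-$ and the projector onto the sites $1,\dots,4jN$. It has level $j$ because $R\ge\ell$. The site projector commutes with $D$ and $K$, and $B=O(\Omega)$. The bounds follow from $\kappa/\ell=\delta/\kappa$.
\end{proof}

\section{Application to the distance to instability}\label{sec:dti}

\subsection{The matrix and its backward errors}

From now on, $M$ and $K$ denote their compressions to $\E_J$, and $m=\dim\E_J$. Their action on $\E_{J-1}$ is unchanged. Put
\[
Y=M-\tfrac12K^2,\qquad \Lambda=\max\{\|Y\|,\nu_1\},\qquad \tau=\delta/\Lambda^3,\qquad
\Ah_0=-I+\ii\tau K-\tau^2Y .
\]
Then $1/\tau$ is moderate and $\|\Ah_0+I\|\le2\tau\kappa$.

Every perturbation can be written as $\Delta=\ii\tau\Delta_K-\tau^2\Delta_Y$ with Hermitian $\Delta_K$ and $\Delta_Y$. We measure it by
\[
\|\Delta\|_*=\kappa\|\Delta_K\|+\|\Delta_Y\|\le2\tau^{-2}\|\Delta\| .
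\]
Note that a skew-Hermitian $\Delta$ of norm $O(\tau\delta/\kappa)$ has $\|\Delta\|_*=O(\delta)$.

Let $\Ah=\Ah_0+\Delta$, $\widetilde K=K+\Delta_K$ and $\widetilde Y=Y+\Delta_Y$. For complex $\mu=\tau\nu$, direct multiplication gives
\begin{equation}\label{square}
(\Ah^H+\ii\mu I)(\Ah-\ii\mu I)
=(1+\mu^2)I+2\tau^2\big(\widetilde Y+\tfrac12\widetilde K^2-\nu\widetilde K\big)
+\ii\tau^3[\widetilde K,\widetilde Y]+\tau^4\widetilde Y^2 .
\end{equation}
If $\|\Delta\|_*\le1$, the last two terms are $O(\tau^2\delta)$, and $\|\Ah+I\|\le1/8$.

\begin{proposition}\label{prop:error}
Let $\Ah=\Ah_0+\Delta$ with $\|\Delta\|_*=O(N\delta)$. Let $x=[x_1;x_2]$ be a unit vector with $x_1,x_2\in\E_{J-1}$. Then, for all real $\mu$ and $\lambda$, the triplet $(\mu,\lambda,x)$ has $\eta_1>\tau^2\delta$ for the pair \eqref{dti}.
\end{proposition}

\begin{proof}
Suppose that $\eta_1\le\epsilon:=\tau^2\delta$. We have $\|A\|\le2$ and $\|Cx\|=1$. The first term of \eqref{eta} gives $|\lambda|\le3$, and the third then gives $|\mu|\le6$. With $G=\Ah-\ii\mu I$, we obtain
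\[
Gx_2=\lambda x_1+O(\epsilon),\qquad G^Hx_1=\lambda x_2+O(\epsilon),\qquad \imag(x_2^Hx_1)=O(\epsilon).
\]
Since $\sigma_{\min}(G)\ge7/8$, we have $|\lambda|\ge1/2$. The first relation then bounds $\|x_2\|$ below by a positive constant. Thus $y=x_2/\|x_2\|$ satisfies
\[
\imag(y^HGy)=O(\epsilon),\qquad G^HGy=\lambda^2y+O(\epsilon).
\]

Put $\nu=\mu/\tau$. Since $\imag(y^HGy)=\tau(y^H\widetilde Ky-\nu)$, we get $\nu-y^HKy=O(N\delta)$. In particular $|\nu|\le2\kappa$, and so
\[
\widetilde Y+\tfrac12\widetilde K^2-\nu\widetilde K=M-\nu K+O(\|\Delta\|_*).
\]
By \eqref{square}, $(M-\nu K-\theta I)y=O(N\delta)$ for some real $\theta$. As $\Omega N\delta\le1/N$, this contradicts Proposition~\ref{prop:nocrit}.
\end{proof}

\subsection{Confining one query}

We now turn almost invariance into exact invariance, by a perturbation that leaves the explored part of the matrix untouched.

\begin{proposition}\label{prop:confine}
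Let $1\le j\le J-6$, and fix one of the choices of $T$ in Definition~\ref{def:method}. There are a matrix $\Delta$ and subspaces $V,V'$, each containing $\E_j$ and contained in $\E_{j+6}$, such that
\begin{itemize}
\item[(a)] $\Delta$ and $\Delta^H$ vanish on $\E_j$ and on $\E_{j+6}^\perp$;
\item[(b)] $\|\Delta\|_*=O(\delta)$;
\item[(c)] $V'\oplus V$ is invariant under the matrix $T$ formed from $\Ah_0+\Delta$.
\end{itemize}
\end{proposition}

\begin{proof}
In each case $V=\ran P$ for a projector $P$ of level $j+3$, and subscripts refer to the decomposition $V\oplus V^\perp$. The $(2,1)$ blocks of $K$ and $Y$ vanish on $\E_{j+2}$ and have range in $\E_{j+5}$.

Consider first $T=A-\mu C$. Put $G=\Ah_0-\ii\mu I$ and $H=\Ah_0^H+\ii\mu I$. Below we choose a map $Z:V\to V^\perp$ that vanishes on $\E_{j+1}$ and has range in $\E_{j+5}$. Given $Z$, define
\[
V'=(I+Z)V,\qquad E_1=ZG_{11}-G_{21},\qquad E_2=-H_{22}Z-H_{21},\qquad
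\Delta=\begin{bmatrix}0&E_2^H\\E_1&0\end{bmatrix}.
\]
For $v\in V$, we have $(G+\Delta)v=(I+Z)G_{11}v\in V'$. The second component of $(H+\Delta^H)(v+Zv)$ is $(H_{21}+E_2+H_{22}Z)v=0$, so this vector lies in $V$. This proves (c). The maps $E_1,E_2$ vanish on $\E_j$ and have range in $\E_{j+6}$, which proves (a). It remains to choose $P$ and $Z$ so that (b) holds.

\smallskip\noindent\emph{Case I: $|\mu|\le\tau\nu_1$.}
Take $P$ from Proposition~\ref{prop:small} with $\nu=\mu/\tau$, and put $Z=-G_{21}(2I+G_{11})$. Since $G+I=O(\tau\Lambda)$,
\[
E_1=-G_{21}(I+G_{11})^2=O(\tau^3\Lambda^3)=O(\tau^2\delta).
\]
By \eqref{square},
\[
-E_2G_{11}=(HG)_{21}+H_{22}E_1=2\tau^2(M-\nu K)_{21}+O(\tau^2\delta)=O(\tau^2\delta).
\]
As $\|G_{11}^{-1}\|\le2$, we get $\Delta=O(\tau^2\delta)$, and (b) follows.

\smallskip\noindent\emph{Case II: $|\mu|>\tau\nu_1$.}
Take $P$ from Proposition~\ref{prop:large}, so that $K_{21}=O(\delta/\kappa)$ and $Y_{21}=O(\omega\ell)$. Put $Z=\tau^2Y_{21}/(\ii\mu)$. By \eqref{param}, both $Z$ and $\Xi=Z+\ii\tau K_{21}$ are $O(\tau\delta/\kappa)$. The terms $\ii\mu Z$ and $\tau^2Y_{21}$ cancel in $E_1$ and $E_2$, which leaves
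\[
E_1=-\Xi+Z(\Ah_0+I)_{11},\qquad E_2=\Xi-(\Ah_0^H+I)_{22}Z .
\]
Thus $\Delta=\Xi^H-\Xi+O(\tau^2\delta)$. Since $\Xi^H-\Xi$ is skew-Hermitian, (b) follows.

\smallskip
For the other two choices of $T$, take $P$ from Proposition~\ref{prop:large} and $V'=V$. If $T=\diag(\Ah,\Ah)$, put $\Xi=(\Ah_0)_{21}$ and $\Delta=\Xi^H-\Xi$. If $T=\diag(\Ah^H,\Ah^H)$, put $\Xi=(\Ah_0^H)_{21}$ and $\Delta=\Xi-\Xi^H$. In both cases $\Delta$ removes the relevant $(2,1)$ block and satisfies (a). It is skew-Hermitian of norm $O(\tau\delta/\kappa+\tau^2\Lambda)=O(\tau\delta/\kappa)$, which gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We answer the queries while constructing a unitary map $Q:\E_J\to\mathbb{C}^m$ and perturbations $\Delta_1,\dots,\Delta_N$. Put $\Ah_k=\Ah_0+\Delta_1+\dots+\Delta_k$. After $k$ queries we maintain the following properties.
\begin{itemize}
\item[(i)] $Q$ has been defined as an isometry on $\E_{7k}$.
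\item[(ii)] For $i\le k$, the ranges of $\Delta_i$ and $\Delta_i^H$ lie in $\E_{7k}$, and $\|\Delta_i\|_*=O(\delta)$.
\item[(iii)] The answers given so far are correct for $Q(\Ah_k+\Delta)Q^H$, for every unitary extension of $Q$ and every $\Delta$ such that $\Delta$ and $\Delta^H$ vanish on $\E_{7k}$.
\end{itemize}
They hold trivially for $k=0$. Note that the change of basis $\diag(Q,Q)$ preserves the form of $C$.

Let $(T,X)$ be the next query and put $j=7k+1$. The columns of $X$ have at most $2N$ halves in $\mathbb{C}^m$. Extend $Q$ to $\E_j$ so that $Q\E_j$ contains all of them. Take $\Delta_{k+1}$, $V$ and $V'$ from Proposition~\ref{prop:confine}, and extend $Q$ arbitrarily to $\E_{j+6}=\E_{7(k+1)}$.

The earlier perturbations and their adjoints have range in $\E_{7k}\subset V\cap V'$. Hence $V'\oplus V$ is invariant under the matrix $T$ formed from $\Ah_{k+1}$. It contains the preimage of $X$, and therefore its whole Krylov sequence. We return the image of this sequence under $\diag(Q,Q)$. A further perturbation that vanishes on $\E_{7(k+1)}$, together with its adjoint, does not alter this answer. The earlier answers remain correct by Proposition~\ref{prop:confine}(a). Thus (i)--(iii) hold for $k+1$.

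When the method returns $(\mu,\lambda,x)$, extend $Q$ so that $Q\E_{7N+1}=Q\E_{J-1}$ contains both halves of $x$, and complete $Q$ to a unitary map. Set $\Ah=Q\Ah_NQ^H$, with any unused $\Delta_i$ equal to zero. Then $\|\Ah+I\|\le1/8$, so $\Ah$ is stable. By (iii) and determinism, the method run on $\Ah$ makes the same queries and returns the same triplet. Proposition~\ref{prop:error} gives $\eta\ge\eta_1>\tau^2\delta$. Both $m$ and $1/(\tau^2\delta)$ are moderate and do not depend on the method. \qed

\subsection{Sturm counts}

A Hermitian factorization also reveals inertia. For the pair \eqref{dti}, a \emph{Sturm count} at $\mu\in\mathbb{R}$ and $\lambda>0$ is the number of singular values of $\Ah-\ii\mu I$ smaller than $\lambda$. Such counts do not restore a dimension-independent linear rate.

\begin{proposition}\label{prop:sturm}
Theorem~\ref{thm:main} remains true for methods that may also request $N$ Sturm counts, if the order $m$ is replaced by $m(1+N2^N)$.
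\end{proposition}

\begin{proof}
Run the preceding construction with $Q$ an isometry into the larger space. On the orthogonal complement of its range, place a normal matrix with $N2^Nm$ eigenvalues in the disk $\mathcal{D}=\{z:|z+1|<1/4\}$. This block affects neither the answers to the queries nor the proof of Proposition~\ref{prop:error}. It contributes to a Sturm count the number of its eigenvalues inside the circle $|z-\ii\mu|=\lambda$.

If this circle misses $\mathcal{D}$, all singular values lie on a known side of $\lambda$, and we answer accordingly. The other circles divide $\mathcal{D}$ into regions, one for each inside--outside pattern that occurs. Initially, assign all $N2^Nm$ eigenvalues to $\mathcal{D}$. When a new circle splits a region, divide its eigenvalues equally. Answer with the number assigned inside the circle.

At the end, every region holds at least $Nm$ eigenvalues. For each distinct circle, the block $\Ah_N$ contributes a number between $0$ and $m$ that we have ignored. Choose a point of this circle that lies in $\mathcal{D}$ and on no other circle. Move that number of eigenvalues from the adjacent inner region to the adjacent outer region. This corrects the count for this circle and changes no other count. Finally, place the eigenvalues anywhere in their regions.
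\end{proof}

\section{Globally convergent algorithms}\label{sec:upper}

In this section, we show that a polynomial rate can be attained, and that determinism is essential in Theorem~\ref{thm:main}. A \emph{solve} is the solution of one linear system with a matrix $A-\mu C-\lambda I$. We need two elementary lemmas. The first also proves the uniform linear rate for the ordinary Hermitian eigenvalue problem.

\begin{lemma}\label{lem:halve}
Let $H$ be Hermitian, $\lambda\in\mathbb{R}$, $r>0$, and let $x$ be a unit vector with $\|(H-\lambda I)x\|\le r$. With $43$ shifted solves one can find $\lambda'\in\mathbb{R}$ and a unit vector $x'$ such that $|\lambda'-\lambda|\le2r$ and $\|(H-\lambda'I)x'\|\le r/2$.
\end{lemma}

\begin{proof}
The spectral measure of $x$ has mass at least $3/4$ on $[\lambda-2r,\lambda+2r]$. Divide this interval into $43$ parts with midpoints $s_l$ and half-length $h=2r/43$. Let $y_l=(H-(s_l+\ii h)I)^{-1}x$. Then $\|(H-s_lI)y_l\|\le1$. The longest $y_l$ satisfies
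\[
\|y_l\|^2\ge\frac{3}{4\cdot43}\cdot\frac1{2h^2}>\frac4{r^2}.
\]
Take $\lambda'=s_l$ and $x'=y_l/\|y_l\|$.
\end{proof}

The second lemma follows the idea of \cite[Proposition~5.1]{II}.

\begin{lemma}\label{lem:merge}
Let $\mu,\lambda\in\mathbb{R}$. Suppose that the unit vectors $x_\pm$ satisfy $\|(A-\mu C-\lambda I)x_\pm\|\le r$ and $x_+^HCx_+\ge0\ge x_-^HCx_-$. Then their span contains a unit vector $x$ for which $(\mu,\lambda,x)$ has $\eta_1\le\sqrt2\,r/\|A\|$.
\end{lemma}

\begin{proof}
Choose phases so that $x_+^Hx_-\ge0$. Some convex combination $z$ of $x_\pm$ has $z^HCz=0$, and $\|z\|\ge1/\sqrt2$. Take $x=z/\|z\|$ in \eqref{eta}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $C$ be a known indefinite Hermitian matrix with $C^2=I$. Let $A$ be Hermitian with $1/2\le\|A\|\le2$, and let $0<\epsilon<1/2$. A triplet with backward error at most $\epsilon$ can be computed
\begin{itemize}
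\item[(a)] deterministically, with $O(1/\epsilon)$ solves;
\item[(b)] from random vectors, with probability at least $1-\epsilon$, with $O(\log^2(1/\epsilon)\log(n/\epsilon))$ solves.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to reach backward error $O(\epsilon)$. Suppose that $|\mu|=10$ and that a unit vector $x$ satisfies $\|(A-\mu C-\lambda I)x\|\le1$. Then $|\lambda|\ge7$ and $|\lambda+\mu\,x^HCx|\le3$. Hence
\begin{equation}\label{signs}
\sign(x^HCx)=-\sign(\mu\lambda).
\end{equation}

For (a), start at $\mu=-10$ with unit eigenvectors $x_\pm$ of $C$ for $\pm1$, and with $\lambda_\pm=\pm10$. The residuals are at most $2$. Reduce them below $\epsilon$ by Lemma~\ref{lem:halve}. This moves $\lambda_\pm$ by at most $8$, so $\lambda_+>0>\lambda_-$. Now advance $\mu$ to $10$ in $O(1/\epsilon)$ steps of length at most $\epsilon$. After each step, apply the lemma with $r=2\epsilon$ to both vectors. The residuals stay at most $\epsilon$, and each $\lambda_\pm$ changes by at most $4\epsilon$ per step.

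If $x^HCx$ vanishes or changes sign along either path, apply Lemma~\ref{lem:merge} to two consecutive vectors of that path. Otherwise \eqref{signs} gives $\lambda_+<0<\lambda_-$ at $\mu=10$. Then $|\lambda_+-\lambda_-|\le8\epsilon$ at some step, and Lemma~\ref{lem:merge} applies to $x_+$ and $x_-$ there.

For (b), we approximate the largest eigenvalue $\lambda_1(\mu)$ of $H=A-\mu C$, $|\mu|\le10$, by a standard shift-and-invert scheme; compare \cite{G}. Let $g$ be a uniformly random complex unit vector. Except with probability at most $n4^{-p}$, its component along a fixed top eigenvector has modulus at least $2^{-p}$. In that case, for every $s>\lambda_1(\mu)$,
\[
s-\lambda_1(\mu)\le q\le2(s-\lambda_1(\mu)),\qquad\text{where}\quad q=\|(sI-H)^{-p}g\|^{-1/p}.
\]
Start at $s=13$ and replace $s$ by $s-q/4$ until $q\le\epsilon$. This takes $O(p\log(1/\epsilon))$ solves. At the final $s$, one of the $p$ solves increases the norm by a factor of at least $1/q$. Its normalized result $x$ satisfies $\|(H-sI)x\|\le\epsilon$, and $0<s-\lambda_1(\mu)\le\epsilon$.

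By \eqref{signs}, $x^HCx$ is positive at $\mu=-10$ and negative at $\mu=10$. Bisect on this sign, with a new random vector each time, until the interval has length at most $\epsilon$. Since $\lambda_1$ is $1$-Lipschitz, Lemma~\ref{lem:merge} applies to the two endpoint vectors with $r=O(\epsilon)$. A choice $p=O(\log(n/\epsilon))$ makes the total failure probability at most $\epsilon$.
\end{proof}

The bisection in (b) works because both endpoint vectors belong, approximately, to the same sorted eigencurve. Without that information, two vectors with opposite signs of $x^HCx$ at almost equal values of $\mu$ may belong to distant eigenvalues. On the instances of Theorem~\ref{thm:main}, part (b) reaches backward error below $N^{-c}$ with $O(\log^3N)$ solves, whereas no deterministic method can guarantee this with $N$ queries.

\section{Concluding remarks}\label{sec:end}

For normalized DTI problems, the deterministic, dimension-independent cost of finding one approximate 2D-eigentriplet by shifted solves lies between two positive powers of $1/\epsilon$. For the Hermitian eigenvalue problem it is at most logarithmic. A version of the 2DRQI with a polylogarithmic global guarantee must therefore use randomness, or information about the matrix beyond products and solves.

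Three questions remain open. The first is the optimal exponent, for which our bounds are far apart. The second is whether Proposition~\ref{prop:sturm} holds in polynomial order. The third is whether the unmodified 2DRQI converges from almost every start on a fixed pair, which a lower bound on uniform rates does not decide.

\end{document}
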